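\documentclass[12pt]{article}

\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}

\begin{document}

\title{A Short Proof of Likelihood Ascent with Separable Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Ekvall's theorem on fitting multivariate regressions with a separable correlation matrix and free variances. The theorem says that, almost surely, the fitting algorithm has unique updates, feasible iterates, and a strictly increasing likelihood until it meets a stationary point. The proof rests on one identity: the score for any block $V$ of parameters, scalar or matrix, is a positive multiple of $V^{-1}(\check V - V)V^{-1}$, where $\check V$ is the update. Hence the likelihood rises along the straight line from any value of the block to its update. No concavity, reparameterization, or analysis at the boundary is needed, and the only probabilistic input is that proper subspaces are null sets. The argument also covers penalized likelihoods and tensor-valued responses.
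\end{abstract}

\noindent\textbf{Keywords:} block coordinate ascent, Kronecker product, maximum likelihood, score function, separable correlation

\section{Introduction}

Repeated measurements and spatio-temporal records often come as matrices, and their dependence is commonly described by one factor for the rows and another for the columns \citep{dutilleul1996,naik2001}. When the whole covariance matrix factors in this way, the variances must factor too. Assuming separability only of the correlations removes that restriction.

Specifically, let $Y_1, \dots, Y_n \in \R{r \times c}$ be independent responses, and let $\vecop$ stack the columns of a matrix. The separable correlation model takes the covariance matrix of $\vecop(Y_i)$ to be
\begin{equation} \label{eq:model}
  \Sigma = D(C_2 \otimes C_1)D,
\end{equation}
with $D = \diag(d_1, \dots, d_{rc})$ holding the standard deviations, and with correlation matrices $C_1 \in \R{r \times r}$ and $C_2 \in \R{c \times c}$. \citet{ekvall2018} fits this model by an extension of the flip-flop algorithm for separable covariance \citep{dutilleul1999}. His Theorem~2.1 shows that the algorithm is well defined and strictly increases the likelihood away from stationary points. Whether block updates exist has also been studied for structural equation models \citep{drton2019} and for Kronecker-structured Cholesky factors \citep{zhan2026}, but the original proof appears to be the only one available for \eqref{eq:model}.

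That proof treats two kinds of optimization problem separately. For a standard deviation, it obtains a maximizer from the behavior of the likelihood at zero and infinity, and then locates it. For a matrix factor, it uses strict concavity in the inverse. These steps are supported by a rank lemma, proved with Kronecker representations of stacked residuals, an orthonormal basis of the residual space, and the fact that proper algebraic sets are null. Two further rank arguments handle partitioned matrices.

The proof given here rests on the observation that all $rc + 2$ scores have the same form, \eqref{eq:score} below. A one-line calculation with that form shows at once that each update is a maximizer, that it is the only maximizer, and that it is the only critical point. The last property gives both directions of the statement about stationary points; that stationarity in the constrained problem forces termination is left implicit in the original proof. The rank lemma is replaced by a dimension count.

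Several ingredients are borrowed. The update formulas, the invariance under rescaling, and the idea of checking definiteness on a single row or column of the responses are due to \citet{ekvall2018}. For the matrix blocks, \eqref{eq:score} is the classical score of a normal covariance matrix \citep[see][]{anderson1985}, familiar from the method of scoring \citep{anderson1973}. The dimension count is the usual argument that a sample covariance matrix is nonsingular \citep{dykstra1970,eaton1973}. None of these works is needed to follow the proofs, which are complete in the Appendix.

\section{Likelihood-based inference}

\subsection{Maximum likelihood algorithm}

Let $X \in \R{n \times p}$ be a fixed matrix of predictors with rank $p$. For $j \in \{1, \dots, rc\}$, collect the $j$th entries of $\vecop(Y_1), \dots, \vecop(Y_n)$ in $y_j \in \R{n}$, and let $e_j \in \R{n}$ be the residual vector from the least squares regression of $y_j$ on $X$. Define $E_i \in \R{r \times c}$ by $[\vecop(E_i)]_j = [e_j]_i$, and put $S_n = \sum_{i=1}^n \vecop(E_i)\vecop(E_i)^\tsp$, so that $[S_n]_{jm} = e_j^\tsp e_m$. Apart from a constant, the normal log-likelihood with the regression coefficients profiled out is
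\begin{equation} \label{eq:ll}
  \ell_n = -n\sum_{j=1}^{rc} \log d_j - \frac{nc}{2}\log|C_1| - \frac{nr}{2}\log|C_2| - \frac{1}{2}\tr(\Sigma^{-1}S_n).
\end{equation}

Call each of $d_1, \dots, d_{rc}, C_1, C_2$ a \emph{block}, regarding the $d_j$ as $1 \times 1$ matrices. Let $\Theta$ be the set of $\theta = (D, C_1, C_2)$ whose blocks are all symmetric and positive definite, and set $\ell_n = -\infty$ outside $\Theta$. The \emph{feasible set} $\mathcal{F} \subset \Theta$ consists of the points where $C_1$ and $C_2$ have unit diagonals. A feasible point is \emph{stationary} if the derivative of the restriction of $\ell_n$ to $\mathcal{F}$ vanishes there.

Given $\theta \in \Theta$, write $A = (C_2 \otimes C_1)^{-1}$, define $F_i \in \R{r \times c}$ by $\vecop(F_i) = D^{-1}\vecop(E_i)$, and let
\[
  a_j = \sum_{m \neq j} A_{jm}[S_n]_{jm}/d_m, \qquad b_j = 4A_{jj}[S_n]_{jj}.
\]
The updates of the blocks are
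\begin{equation} \label{eq:updates}
  \check d_j = \frac{a_j + \sqrt{a_j^2 + nb_j}}{2n}, \quad
  \check C_1 = \frac{1}{nc}\sum_{i=1}^n F_i C_2^{-1}F_i^\tsp, \quad
  \check C_2 = \frac{1}{nr}\sum_{i=1}^n F_i^\tsp C_1^{-1}F_i.
\end{equation}
Note that the update $\check V$ of a block $V$ depends only on the other blocks. Unit diagonals are restored by the rescaling
\begin{equation} \label{eq:rescale}
  R(D, C_1, C_2) = \left((D_2 \otimes D_1)D,\; D_1^{-1}C_1D_1^{-1},\; D_2^{-1}C_2D_2^{-1}\right),
\end{equation}
where $D_1$ and $D_2$ are diagonal, with the square roots of the diagonal entries of $C_1$ and $C_2$, respectively. Algorithm~\ref{alg:mle} is the procedure of \citet{ekvall2018} in this notation. The only property of the stopping rule used below is that it is met when the likelihood does not change.

\begin{algorithm}[ht]
\caption{Block coordinate ascent with rescaling} \label{alg:mle}
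\begin{algorithmic}[1]
  \State Set $\theta^{(0)} = (I_{rc}, I_r, I_c)$ and choose $\mathtt{tol} > 0$
  \For{$k = 0, 1, 2, \dots$}
    \State $\theta \gets \theta^{(k)}$
    \For{$V = d_1, \dots, d_{rc}, C_1, C_2$, in this order}
      \State Replace the block $V$ of $\theta$ by $\check V$, evaluating \eqref{eq:updates} at the current $\theta$
    \EndFor
    \State $\theta^{(k+1)} \gets R(\theta)$
    \State Stop if $|\ell_n(\theta^{(k+1)}) - \ell_n(\theta^{(k)})| \leq \mathtt{tol}\,|\ell_n(\theta^{(k)})|$
  \EndFor
\end{algorithmic}
\end{algorithm}

The following is Theorem~2.1 of \citet{ekvall2018}. His assumption of a continuous distribution means, as in his proof, a density with respect to Lebesgue measure. The data need not be normal.

\begin{thm} \label{thm:main}
Suppose $n - p \geq \max(r, c)$ and each $Y_i$ has a density on $\R{r \times c}$. With probability one, Algorithm~\ref{alg:mle} has the following properties for all $k$: (i) each update is the unique maximizer of $\ell_n$ over its block, the other blocks being held at their current values; (ii) $\theta^{(k)} \in \mathcal{F}$; and (iii) $\ell_n(\theta^{(k+1)}) > \ell_n(\theta^{(k)})$ if $\theta^{(k)}$ is not stationary, while if it is stationary, then $\theta^{(k+1)} = \theta^{(k)}$ and the algorithm stops.
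\end{thm}

The theorem follows from a deterministic statement about a single update. In it, $\nabla_V \ell_n$ is the gradient with respect to the trace inner product on symmetric matrices.

\begin{prop} \label{prop:line}
Suppose any $\max(r, c)$ of the vectors $e_1, \dots, e_{rc}$ are linearly independent. Choose a block $V$ and fix the other blocks at any positive definite values. Then (a) $\check V$ is positive definite; (b) for every positive definite $V$ there is a scalar $w(V) > 0$ such that
\begin{equation} \label{eq:score}
  \nabla_V \ell_n = w(V)\, V^{-1}(\check V - V)V^{-1};
\end{equation}
and (c) $\ell_n$ strictly increases along the line segment from any positive definite $V \neq \check V$ to $\check V$.
\end{prop}

\subsection{Regularized estimation} \label{sec:pen}

\citet{ekvall2018} also considers maximizing $\ell_n - (\lambda/2)\tr(\Sigma^{-1})$ for $\lambda > 0$. This objective is \eqref{eq:ll} with $S_n + \lambda I_{rc}$ in place of $S_n$. Equivalently, $\sqrt{\lambda}$ times the $j$th unit vector of $\R{rc}$ is appended to each $e_j$, and the sums over $i$ acquire $rc$ more terms, while the coefficients involving $n$ stay as they are. The proof of Proposition~\ref{prop:line} does not use the length of the $e_j$, and the lengthened vectors are always linearly independent. Thus, with the updates modified in this way, (i)--(iii) hold for the penalized objective for every dataset, with no condition relating $n$ to $r$ and $c$.

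\section{Final remarks}

The null set excluded in Theorem~\ref{thm:main} is described by the residuals alone. The conclusions therefore hold simultaneously for all feasible starting values and all orderings of the blocks. By Proposition~\ref{prop:line}(c), properties (ii) and (iii) also survive damping, where $V$ is replaced by $V + t(\check V - V)$ for some $t \in (0, 1]$.

For arrays of size $r_1 \times \cdots \times r_K$ with correlation matrix $C_K \otimes \cdots \otimes C_1$, the same proof applies when $n - p \geq \max_m r_m$. To treat $C_m$, unfold the arrays along mode $m$ and let the Kronecker product of the other factors play the role of $C_2$. The argument for that block uses the independence of only $r_m$ residual vectors.

Like the original theorem, the results here concern the steps of the algorithm. They do not assert that the iterates converge or that a global maximizer exists. For separable covariance, existence of a maximizer is well understood \citep{derksen2021,drton2021}, and corresponding thresholds for separable correlation would be of interest.

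\begin{thebibliography}{99}

\bibitem[Anderson(1973)]{anderson1973}
Anderson, T.~W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{The Annals of Statistics}, 1(1):135--141.

\bibitem[Anderson and Olkin(1985)]{anderson1985}
Anderson, T.~W. and Olkin, I. (1985). Maximum-likelihood estimation of the parameters of a multivariate normal distribution. \emph{Linear Algebra and its Applications}, 70:147--171.

\bibitem[Derksen and Makam(2021)]{derksen2021}
Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM Journal on Applied Algebra and Geometry}, 5(2):338--365.

\bibitem[Drton et~al.(2019)]{drton2019}
Drton, M., Fox, C., and Wang, Y.~S. (2019). Computation of maximum likelihood estimates in cyclic structural equation models. \emph{The Annals of Statistics}, 47(2):663--690.

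\bibitem[Drton et~al.(2021)]{drton2021}
Drton, M., Kuriki, S., and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{The Annals of Statistics}, 49(5):2721--2754.

\bibitem[Dutilleul(1999)]{dutilleul1999}
Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. \emph{Journal of Statistical Computation and Simulation}, 64(2):105--123.

\bibitem[Dutilleul and Pinel-Alloul(1996)]{dutilleul1996}
Dutilleul, P. and Pinel-Alloul, B. (1996). A doubly multivariate model for statistical analysis of spatio-temporal environmental data. \emph{Environmetrics}, 7(6):551--565.

\bibitem[Dykstra(1970)]{dykstra1970}
Dykstra, R.~L. (1970). Establishing the positive definiteness of the sample covariance matrix. \emph{The Annals of Mathematical Statistics}, 41(6):2153--2154.

\bibitem[Eaton and Perlman(1973)]{eaton1973}
Eaton, M.~L. and Perlman, M.~D. (1973). The non-singularity of generalized sample covariance matrices. \emph{The Annals of Statistics}, 1(4):710--717.

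\bibitem[Ekvall(2018)]{ekvall2018}
Ekvall, K.~O. (2018). Likelihood-based inference with separable correlation matrices. arXiv:1805.00318. Numbering refers to the revised version.

\bibitem[Naik and Rao(2001)]{naik2001}
Naik, D.~N. and Rao, S.~S. (2001). Analysis of multivariate repeated measures data with a Kronecker product structured covariance matrix. \emph{Journal of Applied Statistics}, 28(1):91--105.

\bibitem[Zhan and Katzfuss(2026)]{zhan2026}
Zhan, W. and Katzfuss, M. (2026). Tensor covariance estimation via Kronecker-structured sparse inverse Cholesky. arXiv:2608.14887.

\end{thebibliography}

\begin{appendices}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
\textit{Part (a).} Since $e_j \neq 0$, we have $b_j > 0$. The quadratic $nx^2 - a_jx - b_j/4$ therefore has one positive root, which is $\check d_j$, and one negative root, say $\rho_j$. The matrix $\check C_1$ is positive semidefinite, and $v^\tsp \check C_1 v = 0$ forces $v^\tsp F_i = 0$ for all $i$. The first entries of these row vectors give $\sum_{j=1}^r (v_j/d_j)e_j = 0$, so $v = 0$. Transposing the responses gives the claim for $\check C_2$.

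\textit{Part (b).} The last trace in \eqref{eq:ll} can be written in three ways:
\[
  \tr(\Sigma^{-1}S_n) = \sum_{j,m} \frac{A_{jm}[S_n]_{jm}}{d_jd_m}
  = nc\tr(C_1^{-1}\check C_1) = nr\tr(C_2^{-1}\check C_2),
\]
the last two expressions both being $\sum_i \tr(C_1^{-1}F_iC_2^{-1}F_i^\tsp)$. The first expression gives
\[
  \frac{\partial \ell_n}{\partial d_j} = -\frac{nd_j^2 - a_jd_j - b_j/4}{d_j^3}
  = n\left(1 - \frac{\rho_j}{d_j}\right)\frac{\check d_j - d_j}{d_j^2},
\]
which is \eqref{eq:score} with $w = n(1 - \rho_j/d_j) > 0$. Because $\nabla_V \log|V| = V^{-1}$ and $\nabla_V \tr(V^{-1}\check V) = -V^{-1}\check V V^{-1}$, the other two give \eqref{eq:score} with $w = nc/2$ for $C_1$ and $w = nr/2$ for $C_2$.

\textit{Part (c).} Let $\Delta = \check V - V \neq 0$ and $V_t = V + t\Delta$. By (a), $V_t$ is positive definite for $t \in [0, 1]$. The update $\check V$ is the same at every point of the segment, and $\check V - V_t = (1 - t)\Delta$. Hence, by (b), for $0 \leq t < 1$,
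\[
  \frac{d}{dt}\ell_n(V_t) = (1 - t)\,w(V_t)\tr(V_t^{-1}\Delta V_t^{-1}\Delta)
  = (1 - t)\,w(V_t)\,\bigl\|V_t^{-1/2}\Delta V_t^{-1/2}\bigr\|_F^2 > 0,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\max(r, c)$ of the $e_j$ are linearly dependent, then one of the corresponding $y_j$ lies in the span of the others and the columns of $X$. That span has dimension at most $\max(r, c) - 1 + p < n$, so it is a null set in $\R{n}$. The data have a joint density, so by Fubini's theorem this has probability zero for each of the finitely many choices of indices. Proposition~\ref{prop:line} thus applies almost surely.

\textit{Parts (i) and (ii).} By (a), an update keeps $\theta$ in $\Theta$, and by (c) it is the unique maximizer over its block. It is clear from \eqref{eq:rescale} that $R$ maps $\Theta$ into $\mathcal{F}$. Since $\theta^{(0)} \in \mathcal{F}$, both claims follow by induction.

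\textit{Part (iii).} The map $R$ is smooth, is the identity on $\mathcal{F}$, and leaves $\Sigma$ unchanged, so $\ell_n = \ell_n|_{\mathcal{F}} \circ R$ on $\Theta$. By the chain rule, a feasible point is stationary if and only if $\nabla_V\ell_n = 0$ for every block. By (b), this means that $\check V = V$ for every block. So if $\theta^{(k)}$ is stationary, neither the updates nor $R$ move it, and the algorithm stops. If it is not, some update moves it. By (c), that update strictly increases $\ell_n$, and no other update decreases it. Since $R$ preserves $\ell_n$, it follows that $\ell_n(\theta^{(k+1)}) > \ell_n(\theta^{(k)})$.
\end{proof}

\end{appendices}

\end{document}
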